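# Conservativity of Differentiation, Integration and Solvers over a Recursive Language with Analytic Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that exact differentiation, integration, flows of ordinary differential equations and Newton root finding can be added to a higher-order language with term and type recursion without breaking any contextual equivalence between programs of the original language. The language is the call-by-value language for which Vákár proved forward-mode Automatic Differentiation correct. Its real conditionals are undefined at zero, and we require its primitive operations to be real analytic and to include subtraction.

The result is an instance of an exact criterion. We call a second-order functional an *operator* if it sends analytic families of partial functions to analytic partial functions. A set of operators preserves contextual equivalence, at all types and over every such signature, if and only if each of its members is *sequential*. Definability cannot explain this, as no program approximates differentiation or integration from below. Instead, we replace the operators of a distinguishing context by finite tables, and we use the connectedness of the real line to preserve divergence. Two counterexamples mark the limits of the theorem: integration does break equivalences if conditionals are made total, or if the programs being compared may themselves differentiate.

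## 1 Introduction

Languages for machine learning and scientific computing let a programmer pass a function to a library and receive its derivative, its integral, its flow or one of its roots. Stan supplies differential and algebraic equation solvers [Carpenter et al. 2017], neural differential equations place a solver inside a model [Chen et al. 2018], and Automatic Differentiation (AD) is applied to the result. Semantic accounts treat such constructs as exact higher-order primitives [Abadi and Plotkin 2020; Sherman et al. 2021; Di Gianantonio et al. 2023].

The same code is also refactored and optimized, often before it is differentiated [Moses and Churavy 2020]. These steps are justified by contextual equivalence: no surrounding program can tell the old code from the new. However, a new primitive supplies new surrounding programs, and they may observe more. Parallel-or is the classical example [Plotkin 1977]. We therefore ask whether the operations of calculus can see anything about a program that other programs cannot.

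Vákár [2020] gives a natural setting for this question. His language has higher-order functions, recursive types, partial primitives, and conditionals that are undefined at their switching point. He proves AD correct at first-order types, using a semantics that is adequate for contextual equivalence. At those types, equivalent programs compute the same function and so have the same derivative. This says nothing about a program that receives a solver as an argument, or that exchanges functions with a client who differentiates them. Adequacy does not help either, since it only leads from denotational equality to contextual equivalence.

The answer is not obvious. A terminating program inspects a function at finitely many points, whereas an integral inspects it at a continuum of points. At each of these, the function may integrate again, to a depth controlled by recursion.

In this paper, we answer the question for the language of Vákár [2020] with real-analytic primitives. This assumption is stronger than his assumption of smoothness, but it covers the usual operations, such as arithmetic, exp, log and the sigmoid. We show that an analytic second-order primitive preserves equivalence over every such signature exactly when it satisfies an elementary sequentiality condition. Differentiation, integration, flows and Newton root finding all satisfy it, and they may be nested and combined freely. Consequently, a transformation that is valid when these operations are treated as unknown library functions remains valid when they are given their exact mathematical meaning.

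## 2 Key Ideas

We first describe the result and the shape of its proof.

Write $\mathcal L$ for the base language. An *operator* $O$ takes a partial function $f$ and a tuple $x$ of reals, and may return a real $O(f,x)$. It obeys one axiom: if $f$ and $x$ vary analytically with a parameter, then the result is defined on an open set of parameters and is analytic there. We call $O$ *sequential* if, whenever it is defined on finitely many functions that agree on their common domain, it is defined on their restriction to that domain. Write $\mathcal L[\mathcal O]$ for the extension of $\mathcal L$ by a set $\mathcal O$ of operators.

**Theorem (Thms. 6.3 and 7.2).** *Let the primitives of $\mathcal L$ be analytic on open domains and include subtraction. If every member of $\mathcal O$ is sequential, then two programs of $\mathcal L$, of any type, are contextually equivalent in $\mathcal L[\mathcal O]$ iff they are so in $\mathcal L$. If some member is not sequential, then this fails after finitely many analytic primitives are added to $\mathcal L$.*

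Suppose that a context $C$ with operators makes $C[t]$ converge and $C[s]$ diverge. We want to replace its operators by programs while keeping both facts.

The standard method approximates a primitive from below by definable elements. It is unavailable here. A program that returns on $f$ has called $f$ finitely often. Adding a polynomial that vanishes at those points can change the derivative or the integral, but not the program's answer. So a program that never returns a wrong derivative never returns at all. Numerical approximation does not suffice either, because $C[s]$ may diverge only when some result is *exactly* zero.

Our proof has four steps.

1. **Patches.** The run of $C[t]$ may make uncountably many operator calls. We show that they lie in finitely many compact analytic families. The parameters of a call are the points at which the enclosing calls are evaluating their arguments.
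2. **Grids.** By a Noetherian property of analytic functions, finitely many samples identify a member of these families. Restricting both samples and parameters to a finite grid gives a finite table of exact results. It is closed under nesting, and $C[t]$ still converges with it.
3. **Divergence.** Some grid keeps $C[s]$ divergent. The danger is an infinite descent of nested calls at points $y_1,y_2,\ldots$, since a grid contains only finitely many of them. We slide each $y_i$ from a nearby grid point to its true position. A conditional cannot change branch on the way, because it is undefined where it switches. Errors do not accumulate with depth, because every call must belong to one of the same finitely many families.
4. **Programs.** Sequentiality turns a table into a decision tree. Its equality tests are then replaced by open tests with a small tolerance.

We never use induction on types, so recursive types need no separate treatment.

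## 3 A Language with Operators of Calculus

### 3.1 The base language

Write $\mathrm{An}(m,l)$ for the set of *analytic partial maps* $\mathbb R^m\rightharpoonup\mathbb R^l$, meaning those that have an open domain and are real analytic on it. We use the maximum norm throughout. A *signature* is a set of primitive operations $\mathrm{op}$, each denoting some $[\![\mathrm{op}]\!]\in\mathrm{An}(n,1)$. We always assume that it contains subtraction.

The language $\mathcal L$ is the fine-grain call-by-value language of Vákár [2020], with its standard typing rules:

$$
\begin{aligned}
\tau,\sigma &::= \mathbf{real}\mid \mathbf 0\mid\mathbf 1\mid\tau+\sigma\mid\tau\times\sigma\mid\tau\to\sigma\mid\alpha\mid\mu\alpha.\tau\\
v,w&::= z\mid c\mid \mathbf{inl}\,v\mid\mathbf{inr}\,v\mid\langle\rangle\mid\langle v,w\rangle\mid\lambda z.t\mid\mathbf{roll}\,v\\
t,s&::=\mathbf{return}\,v\mid t\ \mathbf{to}\ z.\,s\mid \mathrm{op}(v_1,\dots,v_n)\mid\mathbf{sign}\,v\mid v\,w\mid\mathbf{case}\ v\ \mathbf{of}\ \cdots
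\end{aligned}
$$

Here $c$ ranges over $\mathbb R$, and there are case forms for sums, products and recursive types. Iteration and term recursion are definable from recursive types. We write $t;s$ for sequencing with an unused variable, and we use direct-style notation in examples. We identify closed values of type $\mathbf{real}^n$ with points of $\mathbb R^n$.

### 3.2 Operators

**Definition 3.1.** An *operator* of arity $(m,l,k)$ is a partial function $O:\mathrm{An}(m,l)\times\mathbb R^k\rightharpoonup\mathbb R$ such that, for all $d$, all $F\in\mathrm{An}(d+m,l)$ and all $X\in\mathrm{An}(d,k)$,
$$\theta\mapsto O(F(\theta,-),X(\theta))\quad\text{belongs to }\mathrm{An}(d,1).$$

This is the analytic counterpart of asking that $O$ send plots to plots, for the partiality monad of Vákár [2020]. We need no separate order-theoretic axioms. Write $V\Subset U$ when $V$ is open and its closure is a compact subset of $U$.

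**Lemma 3.2.** *Let $O$ be an operator with $O(f,x)=r$.*

1. *If $g\in\mathrm{An}(m,l)$ extends $f$, then $O(g,x)=r$.*
2. *There is $V\Subset\operatorname{dom}f$ with $O(f|_V,x)=r$.*

*Proof.* (1) Let $F(\theta,y)=g(y)$ on the open set $(\mathbb R\times\operatorname{dom}f)\cup((\mathbb R\setminus\{0\})\times\operatorname{dom}g)$. The map $\theta\mapsto O(F(\theta,-),x)$ has value $r$ at $0$, so it is defined and continuous near $0$. For $\theta\ne0$ its value is $O(g,x)$.

(2) Write $\operatorname{dom}f$ as an increasing union of sets $V_n\Subset\operatorname{dom}f$. Let $F(\theta,y)=f(y)$ on $\bigcup_{n\geq1}(-1/n,1/n)\times V_n$. Then $F(0,-)=f$ and $F(1/(n+1),-)=f|_{V_n}$. So $O(f|_{V_n},x)$ is defined for large $n$, and it equals $r$ by (1). ∎

**Definition 3.3.** An operator $O$ is *sequential* if the following holds for all $x$ and all $f_1,\dots,f_n$ with $n\geq 1$. If every $O(f_j,x)$ is defined, and the $f_j$ agree on $U=\bigcap_j\operatorname{dom}f_j$, then $O(f_1|_U,x)$ is defined.

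By Lemma 3.2(1), all these results are then equal. In the examples, a vector-valued construct counts as one operator per coordinate.

**Example 3.4 (Differentiation and integration).** Let $\mathrm D_i(f,x)=\partial_if(x)$ for $x\in\operatorname{dom}f$. Let $\mathrm{Int}(f,(a,b))=\int_a^bf$ when the segment from $a$ to $b$ lies in $\operatorname{dom}f$. Both are operators. For $\mathrm{Int}$, compactness of the segment gives an open set of parameters and a holomorphic extension of the integrand. Both are sequential, since a point or segment that lies in every $\operatorname{dom}f_j$ lies in $U$.

**Example 3.5 (Flows).** Send $(f,(y_0,T))$ to the value at time $T$ of the solution of $y'=f(y)$, $y(0)=y_0$, when it exists. This is an operator, by analytic dependence of solutions on parameters. For sequentiality, consider the solutions for $f_1,\ldots,f_n$. If they coincide up to some time, their common position then lies in the open set $U$, so they coincide a little longer. By continuity they coincide up to time $T$, and so they stay in $U$.

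**Example 3.6 (Roots).** Send $(f,y_0)$ to the limit of Newton's iteration from $y_0$. We require that all iterates are defined and that the limit is a zero of $f$ with invertible Jacobian. Such a zero depends analytically on parameters. It attracts a fixed neighbourhood for all nearby parameters, and the iteration enters that neighbourhood after finitely many steps. So this is an operator. For sequentiality, the iterates for $f_1,\ldots,f_n$ coincide by induction, so they and their limit lie in $U$.

**Example 3.7 (Parallel convergence).** Return $0$ if $f$ is defined at $0$ or at $1$. This operator is not sequential, as the zero functions on $(-\infty,\frac12)$ and $(\frac12,\infty)$ show.

### 3.3 Evaluation and equivalence

The language $\mathcal L[\mathcal O]$ adds, for each $O\in\mathcal O$, computations $O(w,x):\mathbf{real}$, where $w:\mathbf{real}^m\to\mathbf{real}^l$ and $x:\mathbf{real}^k$ are values. The function $w$ may itself use operators. Thus nested derivatives, derivatives of solvers, and functional derivatives such as $\mathrm D_1(\lambda\epsilon.\,\Phi(\lambda y.\,f\,y+\epsilon\cdot g\,y),0)$ are all expressible.

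We define evaluation relative to a *table* $\mathcal R$. This is any set of entries $(O,f,x,r)$ in which $f:\mathbb R^m\rightharpoonup\mathbb R^l$ is an arbitrary partial function. Write $t\leadsto t'$ for a $\beta$-step at the root of an application or a case form. The relation $\Downarrow_{\mathcal R}$, between closed computations and closed values, is the least one closed under these rules.

- **(ret)** $\mathbf{return}\,v\Downarrow_{\mathcal R}v$.
- **(op)** $\mathrm{op}(\vec c)\Downarrow_{\mathcal R}[\![\mathrm{op}]\!](\vec c)$, when this is defined.
- **(sign)** $\mathbf{sign}\,c\Downarrow_{\mathcal R}\mathbf{inl}\langle\rangle$ for $c>0$, and $\mathbf{sign}\,c\Downarrow_{\mathcal R}\mathbf{inr}\langle\rangle$ for $c<0$.
- **($\beta$)** If $t\leadsto t'$ and $t'\Downarrow_{\mathcal R}v$, then $t\Downarrow_{\mathcal R}v$.
- **(seq)** If $t\Downarrow_{\mathcal R}w$ and $s[w/z]\Downarrow_{\mathcal R}v$, then $(t\ \mathbf{to}\ z.\,s)\Downarrow_{\mathcal R}v$.
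- **(call)** If $(O,f,x,r)\in\mathcal R$ and $w\,y\Downarrow_{\mathcal R}f(y)$ for all $y\in\operatorname{dom}f$, then $O(w,x)\Downarrow_{\mathcal R}r$.

Derivations are well-founded trees, possibly with infinite branching. The outermost form of a computation determines which rule can conclude its derivation.

A table is *consistent* if $r=r'$ for any two entries $(O,f,x,r)$ and $(O,f',x,r')$ whose functions agree on their common domain.

**Lemma 3.8.** *If $\mathcal R$ is consistent, each computation has at most one result under $\Downarrow_{\mathcal R}$.*

*Proof.* Use induction on one of two derivations. At (call), the induction hypothesis shows that the functions of the two entries agree on their common domain. ∎

The *exact table* consists of all $(O,f,x,r)$ with $O(f,x)=r$. It is consistent by Lemma 3.2(1), since the union of two compatible analytic partial maps is again one. We write $\Downarrow$ for its evaluation relation, which is the semantics of $\mathcal L[\mathcal O]$. On $\mathcal L$ it is the usual semantics. We say that $t$ *diverges* if it has no result, whether it loops or is stuck. The *outcome* of a closed computation of type $\mathbf{real}$ is its result, or divergence.

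For computations $\Gamma\vdash t,s:\tau$, write $t\precsim s$ if $C[t]\Downarrow c$ implies $C[s]\Downarrow c$ for all closing contexts $C$ of type $\mathbf{real}$. Write $t\approx s$ if $t\precsim s$ and $s\precsim t$. We compare values $v$ by comparing $\mathbf{return}\,v$. These relations depend on the language from which $C$ is drawn.

## 4 Patches for Convergent Programs

### 4.1 Preliminaries

*Families of terms.* The *shape* of a term is obtained by erasing its real constants. A *family* $t(\theta)$ consists of terms of a single shape. It is continuous, or analytic, if each constant is such a function of $\theta$. Whether and how a $\beta$-step applies depends only on the shape. Hence substitution and $\beta$-steps preserve continuous families and analytic families.

*Boxes.* A *box* in $\mathbb R^d$ is a product of nondegenerate compact intervals. We count $\mathbb R^0$ as a box.

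### 4.2 Local uniformity of evaluation

**Definition 4.1.** A *patch* $\pi$ for an operator $O$ consists of a box $\Theta_\pi\subseteq\mathbb R^d$, a bounded open set $U_\pi\subseteq\mathbb R^m$, and analytic partial maps $F_\pi$ and $X_\pi$ whose domains contain $\Theta_\pi\times U_\pi$ and $\Theta_\pi$, respectively. A *cell* is a pair $a=(\pi,\theta)$ with $\theta\in\Theta_\pi$. We put
$$U_a=U_\pi,\qquad f_a=F_\pi(\theta,-)|_{U_\pi},\qquad x_a=X_\pi(\theta),\qquad r_a=O(f_a,x_a),$$
and we require $r_a$ to be defined for every cell.

For $G\subseteq\mathbb R$, call $a$ a *$G$-cell* if $\theta\in G^d$. Given a set $\Pi$ of patches, let $\mathcal C(\Pi,G)$ be the table of entries
$$(O,\ f_a|_{U_a\cap G^m},\ x_a,\ r_a),\qquad a\text{ a $G$-cell of a patch in }\Pi.$$
Note that $\mathcal C(\Pi,\mathbb R)$ is contained in the exact table.

**Lemma 4.2 (Local uniformity).** *Let $t(\theta)$ be an analytic family of closed computations, defined near $\theta_0\in\mathbb R^d$, such that $t(\theta_0)$ converges. There are a box $\Theta$ with $\theta_0$ in its interior, an analytic family of values $v(\theta)$ defined near $\Theta$, and a finite set $\Pi$ of patches, such that*
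$$t(\theta)\Downarrow_{\mathcal C(\Pi,G)}v(\theta)\qquad\text{for all }G\subseteq\mathbb R\text{ and all }\theta\in\Theta\cap G^d.$$
*In particular, $t(\theta)\Downarrow v(\theta)$ for all $\theta\in\Theta$.*

*Proof.* The last assertion is the case $G=\mathbb R$. We use induction on the derivation for $t(\theta_0)$, for all $d$ and all families at once.

The case (ret) is immediate. For (op) and (sign), the domains of definition are open, so we take $\Theta$ small and $\Pi$ empty. For ($\beta$), we apply the induction hypothesis to the family of reducts.

For (seq), let $t(\theta)=t_1(\theta)\ \mathbf{to}\ z.\,t_2(\theta)$. The first premise gives an analytic family $v_1(\theta)$. By Lemma 3.8, the second premise concerns the analytic family $t_2(\theta)[v_1(\theta)/z]$ at $\theta_0$. We apply the induction hypothesis again, intersect the boxes, and unite the sets of patches.

For (call), let $t(\theta)=O(w(\theta),X(\theta))$, and let $f$ be the function in the entry used at $\theta_0$. By Lemma 3.2(2), choose $U\Subset\operatorname{dom}f$ with $O(f|_U,X(\theta_0))$ defined. For each $y_0\in\overline U$, apply the induction hypothesis to the family $(\theta,y)\mapsto w(\theta)\,y$ at $(\theta_0,y_0)$. By compactness, we obtain finitely many boxes $\Theta_j\times B_j$, with sets of patches $\Pi_j$, such that the interiors of the $B_j$ cover $\overline U$.

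By Lemma 3.8, the results agree on overlaps. They therefore form an analytic map $F$ on $W\times U$, for some open $W\ni\theta_0$ contained in every $\Theta_j$, and $F(\theta_0,-)=f|_U$. By Definition 3.1,
$$v(\theta)=O(F(\theta,-),X(\theta))$$
is defined and analytic near some box $\Theta\subseteq W$ around $\theta_0$. Let $\Pi$ consist of all the $\Pi_j$ and the new patch $(\Theta,U,F,X)$.

If $\theta\in\Theta\cap G^d$ and $y\in U\cap G^m$, then $(\theta,y)$ lies in $G^{d+m}$ and in some $\Theta_j\times B_j$. Hence $w(\theta)\,y\Downarrow_{\mathcal C(\Pi,G)}F(\theta,y)$. Rule (call), with the cell of the new patch at $\theta$, concludes the proof. ∎

**Corollary 4.3.**

1. *Every closed value $w:\mathbf{real}^m\to\mathbf{real}^l$ computes an analytic partial map $[\![w]\!]$. Moreover, $O(w,x)\Downarrow r$ iff $O([\![w]\!],x)=r$.*
2. *If every member of a continuous family $t(p)$, $p\in[0,1]$, converges, then the results form a continuous family.*

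*Proof.* For (1), apply Lemma 4.2 to $y\mapsto w\,y$, and use Lemma 3.2(1). For (2), apply Lemma 4.2 to the family in which every constant of the shape is a separate parameter. The shape of the result is locally constant in $p$, hence constant, and its constants are continuous. ∎

Part (1) confirms that (call) has its intended meaning.

## 5 Evaluation on a Finite Grid

Throughout this section, all operators are sequential and $\Pi$ is a fixed finite set of patches. All cells come from $\Pi$.

### 5.1 Preliminaries

*Noetherianity.* For a box $B$, the ring of germs along $B$ of real-analytic functions defined near $B$ is Noetherian. This is a case of the theorem of Frisch [1967, Théorème I.9]. Consequently, any set of such functions has a finite subset with the same common zeros in $B$.

*Pasting Lipschitz bounds.* Suppose that finitely many closed sets cover $[0,1]$, and that a continuous map $u$ is $\delta$-Lipschitz on each of them. Then $u$ is $\delta$-Lipschitz on $[0,1]$. Indeed, each point $p$ has a neighbourhood that meets only those sets that contain $p$. So $|u(q)-u(p)|\le\delta|q-p|$ for $q$ near $p$, and a supremum argument extends this bound along the interval.

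### 5.2 Separating grids

For a nonempty set $I\subseteq\Pi$ of patches for one operator, put $U_I=\bigcap_{\pi\in I}U_\pi$.

**Lemma 5.1 (Separation).** *There is a finite $G_0\subseteq\mathbb R$ with the following property. For every such $I$, and all cells $a,b$ of patches in $I$, if $f_a$ and $f_b$ agree on $U_I\cap G_0^m$ then they agree on $U_I$.*

*Proof.* Fix $I$ and $\pi,\pi'\in I$. For each $y\in U_I$, the coordinates of
$$(\theta,\theta')\mapsto F_\pi(\theta,y)-F_{\pi'}(\theta',y)$$
are analytic near the box $\Theta_\pi\times\Theta_{\pi'}$. Finitely many $y$ already give the same common zeros in that box. Let $G_0$ contain the coordinates of these points, for each of the finitely many triples $(I,\pi,\pi')$. ∎

A *cluster* is a finite nonempty set $S$ of cells of one operator that have the same tuple $x_S$, and whose functions agree on $U_S=\bigcap_{a\in S}U_a$. Write $f_S$ for their common restriction. By sequentiality, $r_S=O(f_S,x_S)$ is defined, and it equals $r_a$ for all $a\in S$.

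For finite $G\subseteq\mathbb R$, let $\mathcal T(G)$ be the finite table of entries
$$(O,\ f_S|_{U_S\cap G^m},\ x_S,\ r_S),\qquad S\text{ a cluster of $G$-cells}.$$
We abbreviate $\Downarrow_{\mathcal T(G)}$ to $\Downarrow_G$. Singletons are clusters, so $\mathcal C(\Pi,G)\subseteq\mathcal T(G)$.

Enlarging $G$ adds both entries and premises, so convergence need not be monotone in $G$. However, results do not depend on the grid.

**Lemma 5.2.** *If $G,H\supseteq G_0$ are finite, $t\Downarrow_Gv$ and $t\Downarrow_Hv'$, then $v=v'$.*

*Proof.* Let $\mathcal T_0$ have the entries $(O,f_S|_{U_S\cap G_0^m},x_S,r_S)$ for all clusters $S$. By discarding premises, we turn both derivations into derivations over $\mathcal T_0$.

Suppose that the entries of $S$ and $S'$ have the same operator and tuple, and agree on their common domain. Then $S\cup S'$ is a cluster by Lemma 5.1, so $r_S=r_{S'}$. Thus $\mathcal T_0$ is consistent, and Lemma 3.8 applies. ∎

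We also need sequentiality for cells that only nearly agree. For open $U$ and $\delta>0$, let $U^\delta$ be the open set of points whose closed $\delta$-ball lies in $U$.

**Lemma 5.3 (Approximate sequentiality).** *There is $\delta>0$ with the following property. Let $S$ be any nonempty set of cells of one operator $O$, and let $I$ be the set of their patches. Suppose that*
$$|x_a-x_b|\le\delta\quad\text{and}\quad|f_a(y)-f_b(y)|\le\delta\qquad\text{for all }a,b\in S\text{ and }y\in U_I\cap G_0^m.$$
*Then $O(f_a|_{U_I^\delta},x_a)=r_a$ for every $a\in S$.*

*Proof.* Otherwise, for each $n$ there is a counterexample $a_n\in S_n$ with $\delta=1/n$. We may shrink $S_n$ so that it has exactly one cell of each of its patches. Pass to a subsequence on which $I$ and the patch of $a_n$ are fixed, and on which the parameters of all these cells converge.

The limit cells have equal tuples and agree on $U_I\cap G_0^m$. By Lemma 5.1 they form a cluster. So $O(f_a|_{U_I},x_a)$ is defined, where $a$ is the limit of the $a_n$.

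By Lemma 3.2(2), $O(f_a|_V,x_a)$ is defined for some $V\Subset U_I$. By Definition 3.1, $O(f_{a_n}|_V,x_{a_n})$ is then defined for large $n$. Also $V\subseteq U_I^{1/n}$ for large $n$. Lemma 3.2(1) now gives $O(f_{a_n}|_{U_I^{1/n}},x_{a_n})=r_{a_n}$, a contradiction. ∎

Fix this $\delta$. Choose a common Lipschitz constant $\Lambda\ge1$ for the finitely many maps $X_\pi$ and $F_\pi(-,y)$ on $\Theta_\pi$, where $\pi\in\Pi$ and $y\in U_\pi\cap G_0^m$. Put $\varepsilon=\delta/\Lambda$. Finally, choose a finite $G_1\supseteq G_0$ such that every point of every $U_\pi$ is within $\varepsilon$ of $G_1^m$.

### 5.3 Divergence is visible on a grid

The next proposition is the heart of the proof. Its program $t$ need not have any connection with $\Pi$.

**Proposition 5.4.** *If $t\Downarrow_Hv$ for every finite $H\supseteq G_1$, then $t\Downarrow v$.*

*Proof.* We strengthen the statement. A *moving grid* is a family
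$$G(p)=G_1\cup\{g_1(p),\dots,g_N(p)\},\qquad p\in[0,1],$$
where $N\ge0$ and each $g_i$ is $\varepsilon$-Lipschitz. Call $(p,H)$ *admissible* if $H$ is a finite superset of $G(p)$, or if $(p,H)=(0,G_1)$.

> **Claim.** Let $t(p)$ be a continuous family of closed computations that converges under $\Downarrow_H$ for each admissible $(p,H)$. Write $v(p)$ for the result, which is independent of $H$ by Lemma 5.2. Then $t(p)\Downarrow v(p)$ for all $p$.

The proposition is the case of a constant family with $N=0$. We prove the claim by induction on a derivation of $t(0)\Downarrow_{G_1}v(0)$, for all families and all moving grids at once.

The rules (ret), (op) and (sign) do not depend on the table. For ($\beta$), the reducts form a continuous family to which the induction hypothesis applies.

For (seq), let $t(p)=t_1(p)\ \mathbf{to}\ z.\,t_2(p)$. At each admissible pair, $t_1(p)\Downarrow_Hv_1(p)$ and $t_2(p)[v_1(p)/z]\Downarrow_Hv(p)$, where $v_1(p)$ is independent of $H$. The induction hypothesis for the first premise gives $t_1(p)\Downarrow v_1(p)$. By Corollary 4.3(2), $v_1(p)$ is a continuous family. So the induction hypothesis for the second premise applies, and (seq) gives the claim.

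It remains to treat $t(p)=O(w(p),x(p))$. For each admissible $(p,H)$, choose a cluster $S(p,H)$ of $H$-cells that justifies the last step of a derivation. For $(0,G_1)$, use the derivation on which we are doing induction. Let $S$ be the union of all the chosen clusters, and let $I$ be the set of its patches. For every $a\in S(p,H)$ we have $x_a=x(p)$ and $r_a=v(p)$, and
$$w(p)\,y\Downarrow_Hf_a(y)\qquad\text{for all }y\in U_I\cap H^m. \tag{$*$}$$
For $(p,H)=(0,G_1)$, these judgements are among the premises of our derivation.

*Step 1: the cells of $S$ nearly agree.* Fix $y\in U_I\cap G_0^m$. By $(*)$, the induction hypothesis applies to the family $w(p)\,y$. Its result $u(p)$ is therefore continuous, by Corollary 4.3(2). Moreover, $u(p)=f_a(y)$ for all $a\in S(p,H)$.

The cells of $S(p,G(p))$ have their parameters in $G(p)$. Hence, for each $p$,
$$u(p)=F_\pi(\gamma(p),y)\quad\text{and}\quad\gamma(p)\in\Theta_\pi,$$
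for some $\pi\in I$ and some path $\gamma$ whose coordinates are among the $g_i$ and the constants in $G_1$. There are finitely many pairs $(\pi,\gamma)$. For each pair, the displayed conditions define a closed set of $p$, on which $u$ is Lipschitz with constant $\Lambda\varepsilon=\delta$. These sets cover $[0,1]$, so $u$ is $\delta$-Lipschitz.

The same argument, with $X_\pi$ in place of $F_\pi(-,y)$, shows that $x(p)$ is $\delta$-Lipschitz. Thus $S$ satisfies the hypothesis of Lemma 5.3.

*Step 2: a smaller domain suffices.* For fixed $p$, the cells of all the clusters $S(p,H)$ agree on $U_I\cap G_0^m$, by Step 1. By Lemma 5.1, they have a common restriction $f_p$ to $U_I$. Lemma 5.3 gives
$$O(f_p|_{U_I^\delta},x(p))=v(p).$$

*Step 3: the argument converges on that domain.* Fix $p$ and $y\in U_I^\delta$. Choose $y_0\in G_1^m$ with $|y-y_0|\le\varepsilon$, and put $y(q)=y_0+q(y-y_0)$ for $q\in[0,1]$. This segment lies in $U_I$, because $\varepsilon\le\delta$.

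Consider the family $t'(q)=w(qp)\,y(q)$, together with the moving grid $G'(q)$ obtained by adding the coordinates of $y(q)$ to $G(qp)$. If $(q,H)$ is admissible for $G'$, then $(qp,H)$ is admissible for $G$ and $y(q)\in U_I\cap H^m$. So $(*)$ gives
$$t'(q)\Downarrow_Hf_{qp}(y(q)).$$
Furthermore, $t'(0)=w(0)\,y_0$ is the subject of a premise of our derivation. The induction hypothesis applies, and at $q=1$ it gives $w(p)\,y\Downarrow f_p(y)$.

By Steps 2 and 3, rule (call) for the exact table gives $t(p)\Downarrow v(p)$. ∎

## 6 Conservativity of Sequential Operators

### 6.1 From tables to programs

A *replacement* $e$ assigns to each operator under consideration a closed value of $\mathcal L$,
$$e_O:(\mathbf{real}^m\to\mathbf{real}^l)\times\mathbf{real}^k\to\mathbf{real}.$$
We write $t^e$ for the result of changing every $O(w,x)$ in $t$ to $e_O\langle w^e,x^e\rangle$. This translation commutes with substitution and with $\beta$-steps.

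**Lemma 6.1.** *In the setting of Section 5, let $G\supseteq G_0$ be finite, and let $t_1,\dots,t_n$ be closed computations of type $\mathbf{real}$. There is a replacement $e$ such that, for all $i$ and $c$, we have $t_i^e\Downarrow c$ iff $t_i\Downarrow_Gc$.*

*Proof.* We first allow an auxiliary construct $\mathbf{check}_K(c)$ for each finite $K\subseteq\mathbb R$. It returns $\langle\rangle$ if $c\in K$, and is stuck otherwise. After a successful check, sign tests at the midpoints between elements of $K$ determine $c$. Working by coordinates, a program can thus compare a tuple with finitely many given tuples. It can also fail, by evaluating $\mathbf{sign}\,0$.

On input $\langle w,x\rangle$, let $e_O$ proceed as follows.

1. Let $S$ be the set of $G$-cells $a$ of $O$ with $x_a=x$. Fail if it is empty.
2. While some $y\in\bigcap_{a\in S}U_a\cap G^m$ has not been queried, evaluate $w\,y$. Keep in $S$ only the cells for which $f_a(y)$ equals the answer, and fail if none remain.
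3. Return $r_S$.

At step 3, the set $S$ is a cluster by Lemma 5.1. There are finitely many $G$-cells, and each point of $G^m$ is queried at most once. So this procedure is a finite decision tree, and it can be written as a term.

If the procedure returns, then it has verified all the premises of (call) for the entry of its final cluster. Conversely, suppose that $w$ satisfies the premises for a cluster $S_0$ of $G$-cells with tuple $x$. Then $S_0\subseteq S$ holds throughout. Every query therefore lies in $U_{S_0}\cap G^m$ and receives the answer prescribed by $f_{S_0}$. The procedure returns $r_S=r_{S_0}$.

Induction on derivations, in each direction, now shows that the results of $t^e$ are exactly the values $v^e$ with $t\Downarrow_Gv$.

It remains to remove the checks. Take $\eta>0$ smaller than half of every gap between elements of the finitely many sets $K$ that we used. By subtraction and sign tests at the points $c'\pm\eta$, for $c'\in K$, we can write a test in $\mathcal L$ that succeeds on $K$ and diverges whenever $\operatorname{dist}(c,K)>\eta$. Replace each check by this test.

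Consider the deterministic small-step run of $t_i^e$ before this change. If it never fails a check, then the new run follows it, and has the same outcome. This includes the case of an infinite run. Otherwise, it stops at a failed check, with some $c\notin K$. The new run follows it to that point and diverges there, provided that $\eta<\operatorname{dist}(c,K)$. One sufficiently small $\eta$ works for all $n$ runs. ∎

### 6.2 The main theorem

**Theorem 6.2 (Replacement).** *Let $\mathcal O$ consist of sequential operators, over any analytic signature containing subtraction. Let $t$ and $s$ be closed computations of type $\mathbf{real}$ in $\mathcal L[\mathcal O]$, and suppose that $t$ converges. There is a replacement $e$ such that $t^e$ has the same outcome as $t$, and $s^e$ has the same outcome as $s$.*

*Proof.* Apply Lemma 4.2 with $d=0$ to $t$, and also to $s$ if it converges. Let $\Pi$ be the union of the resulting sets of patches, and choose $G_0$ and $G_1$ as in Section 5. Since $\mathcal C(\Pi,G)\subseteq\mathcal T(G)$, each convergent program among $t,s$ has its true result under $\Downarrow_G$, for every finite $G\supseteq G_1$.

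If $s$ converges, take $G=G_1$. If $s$ diverges, then Proposition 5.4 and Lemma 5.2 give a finite $G\supseteq G_1$ for which $s$ has no result under $\Downarrow_G$. In both cases, Lemma 6.1 supplies $e$. ∎

**Theorem 6.3 (Conservativity).** *Let $\mathcal O$ consist of sequential operators, over any analytic signature containing subtraction. For all computations $\Gamma\vdash t,s:\tau$ of $\mathcal L$,*
$$t\precsim s\text{ in }\mathcal L\quad\Longleftrightarrow\quad t\precsim s\text{ in }\mathcal L[\mathcal O].$$

*Proof.* Every context of $\mathcal L$ is a context of $\mathcal L[\mathcal O]$, which gives one direction. For the other, let $C$ be a context of $\mathcal L[\mathcal O]$ with $C[t]\Downarrow c$. Apply Theorem 6.2 to $C[t]$ and $C[s]$. As $t$ and $s$ contain no operators, we have $(C[t])^e=C^e[t]$ and $(C[s])^e=C^e[s]$, where $C^e$ is a context of $\mathcal L$. So $C^e[t]\Downarrow c$, hence $C^e[s]\Downarrow c$, and hence $C[s]\Downarrow c$. ∎

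**Corollary 6.4.** *Over any such signature, adding differentiation, integration, flows and Newton root finding together (Examples 3.4–3.6) leaves contextual equivalence of $\mathcal L$-programs unchanged at every type.*

The context may place $t$ and $s$ underneath any number of operators. It may also bind their free variables to operators, using the values
$$\overline O=\lambda\langle w,x\rangle.\,O(w,x).$$
So the theorem applies to code that calls solvers, provided that the equivalence was established with the solvers left as variables.

## 7 Necessity of the Hypotheses

### 7.1 Preliminaries

*Dialogues.* Let $u$ be a closed operator-free value that takes a function $w:\mathbf{real}^m\to\mathbf{real}^l$, and possibly a tuple of reals, and returns a real. Run it with a variable in place of $w$. The steps are independent of $w$ until a call $w\,y$ is reached. The run is therefore a dialogue, in which each query, and the final result, are determined by the earlier answers. A convergent dialogue is finite.

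*Extensionality.* We use the following form of the standard context lemma. Its proof also applies if $\mathbf{sign}$ is made total.

**Lemma 7.1.** *Let $t,s:\tau\to\mathbf{real}$ be closed values of $\mathcal L[\mathcal O]$. If $t\,u$ and $s\,u$ have the same outcome for every closed value $u$ of $\mathcal L[\mathcal O]$, then $t\approx s$ in $\mathcal L[\mathcal O]$.*

*Proof.* Write $t=\lambda z.b$, and let $M$ have at most the free variable $g:\tau\to\mathbf{real}$. We show by induction on derivations that, if $M[t/g]\Downarrow v$, then there is a value $V$ with $v=V[t/g]$ and $M[s/g]\Downarrow V[s/g]$.

If $M=g\,u$, then $v$ is a constant $c$, and the premise is $(b[u/z])[t/g]\Downarrow c$. The induction hypothesis gives $b[u[s/g]/z]\Downarrow c$. So $t\,(u[s/g])\Downarrow c$, and by assumption $s\,(u[s/g])\Downarrow c$.

In every other case, the same rule applies to $M[s/g]$, with premises supplied by the induction hypothesis. For (call), note that the results of the premises are tuples of constants.

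Taking $M=C[\mathbf{return}\,g]$ gives $t\precsim s$. The converse is symmetric. ∎

### 7.2 Sequentiality

**Theorem 7.2 (Necessity).** *Suppose that $O\in\mathcal O$ is not sequential. Any signature can be enlarged by finitely many analytic primitives so that two closed values are equivalent in $\mathcal L$ but not in $\mathcal L[\mathcal O]$.*

*Proof.* Let $x,f_1,\dots,f_n$ and $U$ violate Definition 3.3. Add the coordinates of the $f_j$ as primitives, and let $w_j$ compute $f_j$. Then $w_0=\lambda y.\,(w_1\,y;\cdots;w_n\,y)$ computes $f_1|_U$. Put
$$t=\lambda u.\,u\langle w_1,x\rangle;\cdots;u\langle w_n,x\rangle;\mathbf{return}\,0,\qquad s=\lambda u.\,u\langle w_0,x\rangle;\mathbf{return}\,0.$$

Let $u$ be a closed value of $\mathcal L$. Suppose that its dialogues with $w_1,\dots,w_n$ all converge. By induction along these dialogues, they make the same queries, each query lies in $U$, and they receive the same answers. So the dialogue with $w_0$ converges too. Conversely, a convergent dialogue with $w_0$ is also a dialogue with each $w_j$. By Lemma 7.1, $t\approx s$ in $\mathcal L$.

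However, $t\,\overline O$ converges and $s\,\overline O$ diverges, by Corollary 4.3(1). ∎

### 7.3 Two limits of conservativity

Let $\mathit{zero}=\lambda y.\mathbf{return}\,0$ and $J=\lambda w.\,\mathrm{Int}(w,(0,1))$. Both examples below compare a program with
$$t=\lambda u.\,u\,\mathit{zero};\mathbf{return}\,0,$$
for which $t\,J\Downarrow0$.

The first shows that the treatment of conditionals in Vákár [2020] is essential.

**Proposition 7.3.** *Assume that the signature contains multiplication, and add the rule $\mathbf{sign}\,0\Downarrow\mathbf{inl}\langle\rangle$, keeping (call) unchanged. Then adding $\mathrm{Int}$ breaks an equivalence between operator-free programs.*

*Proof.* Equality of reals is now definable. Let $s=\lambda u.\,R\,1$, where $R$ is defined recursively by
$$R\,a=u\big(\lambda y.\ \mathbf{if}\ y=a\ \mathbf{then}\ (R(a/2);\mathbf{return}\,0)\ \mathbf{else}\ \mathbf{return}\,0\big);\ \mathbf{return}\,0.$$

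Let $u$ be operator-free. The function passed to $u$ returns $0$ whenever it returns. So convergence of $s\,u$ implies that of $t\,u$. Conversely, suppose that $u\,\mathit{zero}$ converges. It makes finitely many queries, so $R(2^{-n})$ converges for large $n$. Moreover, convergence of $R(a/2)$ implies that of $R\,a$. Hence $s\,u$ converges. By Lemma 7.1, $t\approx s$ in the operator-free language.

For $u=J$ and $0<a\le1$, any derivation for $R\,a$ properly contains one for $R(a/2)$. Derivations are well-founded, so $s\,J$ diverges. ∎

The second shows that the programs being compared must be operator-free. Differentiation and integration are jointly conservative over $\mathcal L$, yet differentiation can detect that an integral is exact. Write $\mathrm D$ for the one-variable derivative, and let $E(y)=\int_0^1e^{yy'}\,dy'$.

**Proposition 7.4.** *Assume that the signature contains $+$, $-$, multiplication, $\exp$ and $E$. There are two closed values that are equivalent in $\mathcal L[\mathrm D]$ but not in $\mathcal L[\mathrm D,\mathrm{Int}]$.*

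*Proof.* With $\kappa=\int_0^1E$, define
$$
\begin{aligned}
M_u(w)&=\mathrm D(\lambda\epsilon.\,u(\lambda y.\,\epsilon\cdot w\,y),0),\\
N(u)&=M_u\big(\lambda y.\,M_u(\lambda y'.\,e^{yy'})\big)-2M_u(E)+\kappa,\\
s&=\lambda u.\,u\,\mathit{zero};\ \mathbf{sign}\,N(u);\ \mathbf{return}\,0.
\end{aligned}
$$
We have $N(J)=\kappa-2\kappa+\kappa=0$, so $s\,J$ diverges. By Lemma 7.1, it suffices to show that $N(u)$ converges to a positive number for each closed $u$ of $\mathcal L[\mathrm D]$ such that $u\,\mathit{zero}$ converges.

We first show that there is a finite sum $\nu(g)=\sum_ja_j\,g^{(n_j)}(b_j)$ such that $M_u(w)\Downarrow\nu(g)$ whenever $w$ computes a total analytic function $g$. Put $w_\epsilon=\lambda y.\,\epsilon\cdot w\,y$.

Consider families $P(\theta,\epsilon)$ of terms with at most one free variable $z:\mathbf{real}\to\mathbf{real}$, given for each $g$ and analytic near $(\theta_0,0)$. Call such a family *tame* if each of its constants has the form
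$$c(\theta)+\epsilon\sum_ja_j(\theta)\,g^{(n_j)}(b_j(\theta))+O(\epsilon^2),$$
where the sum is finite, and $c,a_j,b_j,n_j$ are independent of $g$, with $c,a_j,b_j$ analytic. We claim that, if $P$ is tame and $P(\theta_0,0)[\mathit{zero}/z]$ converges, then $P[w_\epsilon/z]\Downarrow V[w_\epsilon/z]$ near $(\theta_0,0)$, for a tame family $V$.

We use induction on the derivation, as in Lemma 4.2.

- A call of $z$ at $x(\theta,\epsilon)$ returns $\epsilon\,g(x(\theta,\epsilon))$, which is tame.
- Primitive operations preserve tameness by the chain rule, and signs are locally constant.
- Returns, $\beta$-steps and sequencing only copy constants.
- For a call of $\mathrm D$ at $x(\theta,\epsilon)$, use the premise at $y=x(\theta_0,0)$, with $y$ as a further parameter. This gives a tame result $F(\theta,y,\epsilon)$. Then $\partial_yF(\theta,x(\theta,\epsilon),\epsilon)$ is tame by the chain rule.

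Applying the claim to $P=u\,z$ gives $\nu$.

Let $m_n$ be the value of $\nu$ on $y\mapsto y^n$. Expanding the entire functions in $N(u)$ as power series, we obtain
$$N(u)=\sum_{n\ge0}\frac1{n!}\Big(m_n-\frac1{n+1}\Big)^2.$$
If this were zero, $\nu$ would agree with $\int_0^1$ on all polynomials. But $\nu$ vanishes on $\prod_j(y-b_j)^{2n_j+2}$, whose integral is positive. So $N(u)>0$. ∎

## 8 Related work and concluding remarks

Our base language comes from Vákár [2020], who extends the correctness proof of Huot et al. [2020] to partiality and recursion. Lucatelli Nunes and Vákár [2024] simplify that account. Mazza and Pagani [2021] and Huot et al. [2023] use analytic primitives to prove AD correct almost everywhere for total conditionals. These works determine what a differentiated program computes. Our theorem determines which equivalences survive when contexts can differentiate, integrate and solve equations.

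Several languages provide such operations as primitives. Abadi and Plotkin [2020] prove adequacy for a first-order language with recursion and a derivative construct. Sherman et al. [2021] give a computable higher-order semantics for differentiation, integration and root finding. Di Gianantonio et al. [2023] combine recursion with derivatives of functionals, and Edalat and Escardó [2000] prove adequacy for Real PCF with integration. To our knowledge, conservativity of these operations over a higher-order recursive language has not been established before.

Comparing languages by the equivalences that an extension breaks follows Plotkin [1977] and Felleisen [1991]. Definition 3.3 adapts the strong stability of Bucciarelli and Ehrhard [1991] to functions with open domains. The dialogue argument in Theorem 7.2 is the familiar sequentiality argument for PCF, and Lemma 7.1 is a context lemma in the tradition of Milner [1977]. Lemma 3.2 resembles the Rice–Shapiro argument of computability theory.

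The principle that finitely many samples identify a member of an analytic family is known in control theory, where Sontag [2002] gives a sharp generic bound. Escardó et al. [2004] use connectedness to restrict sequential computation over the reals. The quantity $N(u)$ in Proposition 7.4 is a kernel discrepancy, as in Gretton et al. [2012]. The central new ingredients here are the tables closed under nested calls and the moving-grid argument of Proposition 5.4.

Our criterion concerns exact second-order operators on Euclidean data. We do not classify primitives of higher order, although everything definable from our operators is covered. We also leave open whether the criterion holds for $C^\infty$ primitives and operators. Analyticity enters the proof of Theorem 6.3 only through Lemma 5.1. Finite separating sets need not exist for smooth families [Sontag 2002, §2.3], so that case would need a different way to identify calls.

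## References

- M. Abadi and G. D. Plotkin. 2020. A simple differentiable programming language. *Proc. ACM Program. Lang.* 4 (POPL).
- A. Bucciarelli and T. Ehrhard. 1991. Sequentiality and strong stability. *LICS*.
- B. Carpenter et al. 2017. Stan: A probabilistic programming language. *J. Stat. Softw.* 76(1).
- R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. 2018. Neural ordinary differential equations. *NeurIPS*.
- P. Di Gianantonio, A. Edalat and R. Gutin. 2023. A language for evaluating derivatives of functionals using automatic differentiation. *MFPS*. arXiv:2210.06095.
- A. Edalat and M. H. Escardó. 2000. Integration in Real PCF. *Inf. Comput.* 160.
- M. H. Escardó, M. Hofmann and T. Streicher. 2004. On the non-sequential nature of the interval-domain model of real-number computation. *Math. Struct. Comput. Sci.* 14(6).
- M. Felleisen. 1991. On the expressive power of programming languages. *Sci. Comput. Program.* 17.
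- J. Frisch. 1967. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4, 118–138.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. 2012. A kernel two-sample test. *J. Mach. Learn. Res.* 13.
- M. Huot, A. K. Lew, V. K. Mansinghka and S. Staton. 2023. ωPAP spaces: Reasoning denotationally about higher-order, recursive probabilistic and differentiable programs. *LICS*. arXiv:2302.10636.
- M. Huot, S. Staton and M. Vákár. 2020. Correctness of automatic differentiation via diffeologies and categorical gluing. *FoSSaCS*. arXiv:2001.02209.
- F. Lucatelli Nunes and M. Vákár. 2024. Automatic differentiation for ML-family languages: Correctness via logical relations. *Math. Struct. Comput. Sci.* 34(8), 747–806.
- D. Mazza and M. Pagani. 2021. Automatic differentiation in PCF. *Proc. ACM Program. Lang.* 5 (POPL).
- R. Milner. 1977. Fully abstract models of typed λ-calculi. *Theor. Comput. Sci.* 4.
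- W. S. Moses and V. Churavy. 2020. Instead of rewriting foreign code for machine learning, automatically synthesize fast gradients. *NeurIPS*.
- G. D. Plotkin. 1977. LCF considered as a programming language. *Theor. Comput. Sci.* 5.
- B. Sherman, J. Michel and M. Carbin. 2021. λ_S: Computable semantics for differentiable programming with higher-order functions and datatypes. *Proc. ACM Program. Lang.* 5 (POPL).
- E. D. Sontag. 2002. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.* 12. arXiv:math/0111135.
- M. Vákár. 2020. Denotational correctness of forward-mode automatic differentiation for iteration and recursion. arXiv:2007.05282.
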